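# Narrow Qualitative Markov Trees Are Hard to Find but Need Not Be Found

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Belief functions can be combined at a cost of $2^{O(w)}$ operations per node once the questions that carry them are embedded in a qualitative Markov tree whose partitions have at most $w$ blocks. This article asks what can be done when such a tree exists but is not known.*

*We show that for every sufficiently large constant $w$, it is NP-hard to distinguish questions that have such a tree from questions for which every tree has a partition with $2^{\Omega(w)}$ blocks. The frames in this result are given by deterministic automata with a constant number of states, together with one variable on which no question bears.*

*We then show that the tree can be dispensed with. Suppose we can evaluate weighted sums over the jointly possible answers, as we can for these frames and for any listed frame. If a tree with at most $w$ blocks per partition exists, then a randomized preparation, fixed-parameter tractable in $w$, yields an exact implementation of Dempster's rule that takes $2^{O(w)}$ arithmetic operations per question. Its messages are signed vectors rather than belief functions.*

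KEYWORDS: ***belief functions, Dempster's rule, partitions, qualitative Markov trees, hardness of approximation, fixed-parameter tractability***

## INTRODUCTION

Suppose we have $n$ related questions and an independent item of evidence about each. Shafer, Shenoy, and Mellouli [1] proposed that the evidence be combined in two stages. The questions, regarded as partitions of a frame, are embedded in a qualitative Markov tree, and belief functions are then propagated through it. They solved the second stage, at a cost exponential in the number of blocks of the largest partition. We call this number the *width* of the tree. They left the first stage as the main remaining problem, and they suggested that efficient combination is not possible without a tree. Some structure is needed, since Dempster's rule is #P-complete in general (Orponen [2]).

When the nodes of the tree must be sets of variables covering a given hypergraph, the first stage is well understood. Minimizing the number of variables in a node is NP-hard (Arnborg et al. [3]), but for any fixed bound a suitable tree can be found in linear time if there is one (Bodlaender [4]). The theory in [1] allows arbitrary partitions, however, and so it can exploit structure that the hypergraph does not show. We study the first stage in that generality.

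Our first result, Theorem 1, is that nothing like Bodlaender's theorem holds for partitions unless P = NP. There is a constant $\alpha>0$ such that, for every sufficiently large fixed $w$, it is NP-hard to find a tree of width $2^{\alpha w}$ when one of width $w$ is known to exist. This is so even when a tree of width $2^w$ is supplied. The frames we use are given by deterministic automata, and they contain one variable that the questions do not ask about.

Our second result, Theorem 2, is that the mere existence of a narrow tree is enough for computation. Suppose some tree has width at most $w$, and suppose we can evaluate weighted sums over the possible combinations of answers. Then in randomized time $f(w)n^{O(1)}$, for a computable function $f$, we can prepare a scheme that combines any belief functions carried by the questions exactly, in $O(2^{9w}n)$ arithmetic operations. The cost per question is thus polynomial in the $2^w$ subsets handled by a node of the unknown tree. Theorem 2 applies to the frames of Theorem 1, for which the corresponding number for a tree found in polynomial time is, in the worst case, doubly exponential in $w$ unless P = NP.

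The hardness results closest to Theorem 1 concern variable orders for decision diagrams (Sieling [5]) and algebraic branching programs (Bhargava et al. [6]), and the minimization of nondeterministic automata (Gruber and Holzer [7]). In those results the optimal size grows with the input. Hardness at constant width is known for some graph parameters, such as mim-width (Bergougnoux et al. [8]). In Theorem 1 the optimum is a constant and the gap is exponential in that constant.

The messages in Theorem 2 use the familiar fact that an array with small ranks along a given tree can be evaluated by bilinear maps (Hackbusch and Kühn [9]). For such ranks in the Boolean setting, see Bojańczyk [10] and de Colnet and Szeider [11]. Our search for a tree with small ranks follows the recursive plan of Robertson and Seymour [12] and Oum and Seymour [13]. Their arguments rest on submodularity, which these ranks lack, and Lemma 9 takes its place.

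The next section collects the facts about trees that both results need. The two sections after it prove Theorems 1 and 2, and they can be read in either order.

## QUESTIONS AND TREES

In this section we define width, draw a combinatorial consequence from small width, and describe a way of building narrow trees.

### Width

Let $\Theta$ be a finite nonempty frame, and let $V=\{1,\ldots,n\}$, with $n\ge2$. For each $i\in V$ we have a *question*, which is a partition $\mathfrak P_i$ of $\Theta$. Its blocks are its *answers*. Each element of $\Theta$ determines a vector of answers, and we write
$$R\subseteq \mathfrak P_1\times\cdots\times\mathfrak P_n$$
for the set of vectors that arise.

Consider a tree with a partition $\mathfrak Q_v$ of $\Theta$ at each node $v$. The *branches* at $v$ are the components left when $v$ is removed. As in [1], the tree is *qualitative Markov* if, for each $v$, the coarsest common refinements of the partitions in the different branches are qualitatively independent given $\mathfrak Q_v$. This can be put as follows. Choose a block $Q$ of $\mathfrak Q_v$, and choose an element of $Q$ for each branch. Then there is a single element of $Q$ that agrees with each chosen element on all the partitions in the corresponding branch.

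Such a tree is a *tree for the questions* if each question is assigned to a node whose partition refines it. Its *width* is $\max_v|\mathfrak Q_v|$. Its *shape* is the underlying tree together with the assignment of questions. If the underlying tree is a path, we speak of a *chain*.

We might also refine the frame before building the tree. This does not change $R$. Whenever we assume that a tree exists, the tree may be on $\Theta$ or on any finite refinement of $\Theta$. Whenever we construct one, it is on $\Theta$ itself.

### Hierarchies and Rectangles

A *hierarchy* on a set $U$ is a rooted binary tree whose leaves are the elements of $U$. The set of leaves below a node is a *cluster*. Every cluster that is not a singleton is the union of two clusters, its *halves*.

Given answer vectors $a$ and $a'$ and a set $X\subseteq V$, we *paste along $X$* by taking the answers of $a$ on $X$ and those of $a'$ elsewhere. A set of answer vectors closed under this operation is an *$X$-rectangle*. It is the Cartesian product of its projections on $X$ and on $V-X$.

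LEMMA 1 *From the shape of a tree of width $W$ for the questions we can compute, in polynomial time, a hierarchy on $V$ with the following property. If $X$ is a Boolean combination of $p$ clusters, then $R$ is a union of at most $W^p$ $X$-rectangles.*

Proof The *items* at a node $v$ are the single questions assigned to $v$ and, for each branch at $v$, the set of questions assigned to that branch. Root the tree. Working upward, merge two at a time the nonempty items at each node, omitting the item in the direction of the root. This gives a hierarchy in which every cluster is a union of items at some node.

Suppose the clusters $Y_1,\ldots,Y_p$ are unions of items at $v_1,\ldots,v_p$. Let $Q$ be a block of $\mathfrak Q_{v_1}\wedge\cdots\wedge\mathfrak Q_{v_p}$, and let $R_Q$ be the set of answer vectors of its elements. There are at most $W^p$ sets $R_Q$, and their union is $R$.

Take $\theta,\theta'\in Q$. Apply the Markov property at $v_j$, choosing $\theta$ for the branches that make up $Y_j$ and $\theta'$ for the others. The resulting element has the answers of $\theta$ on $Y_j$ and those of $\theta'$ elsewhere. On each partition in the tree it agrees with $\theta$ or with $\theta'$, so it lies in $Q$. Hence $R_Q$ is closed under pasting along $Y_j$.

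The family of sets along which $R_Q$ is closed under pasting is closed under complementation. It is also closed under intersection, since we can paste twice with the same $a'$. So it contains $X$. ■

The next lemma divides a hierarchy into parts that are simple combinations of clusters.

LEMMA 2 *Suppose we have a hierarchy on $U$, and $t\ge1$ elements of $U$ are marked. Then $U$ can be divided into $3t-1$ disjoint parts, some possibly empty, which are the leaves of a rooted binary tree $\tau$ with the following properties.*

1. *Each part is a marked singleton, or else contains no mark and has the form $Y-Y'$ for clusters $Y'\subseteq Y$.*
2. *The union of the parts below any internal node of $\tau$ is a cluster.*

*For any positive even $b$, we can choose $\lceil 2|U|/b\rceil$ marks so that every part has at most $b$ elements.*

Proof We construct a tree for each cluster $Y$ that contains a mark. Let $Y'$ be the smallest cluster containing all the marks in $Y$. Give the root two children, a leaf for $Y-Y'$ and a node for $Y'$. If there is only one mark, then $Y'$ is a singleton and its node is a leaf. Otherwise both halves of $Y'$ contain marks, and we attach their trees to the node for $Y'$. By induction, a cluster with $t$ marks receives $3t-1$ leaves. Take $Y=U$.

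For the last statement, order $U$ so that every cluster is an interval, and mark positions $1,\ 1+b/2,\ 1+b,\ldots$. A part without marks is a union of two intervals, each with fewer than $b/2$ elements. ■

### Chains from Automata

By an *automaton* we mean a deterministic device that reads the $n$ answers in a fixed order and accepts or rejects. Its transition table may depend on the position, and an undefined transition means rejection. Its *size* is the largest number of states at any position.

LEMMA 3 *Suppose each question has at most eight answers, $\Theta=R\times\{0,\ldots,k\}$, and the questions ask for the coordinates of $R$. Suppose $R=R_0\cup\cdots\cup R_k$, where $R_t$ is accepted by an automaton of size $s_t$, and all these automata read in the same order. Then there is a chain for the questions of width at most $8(s_0+\cdots+s_k)$. An empty $R_t$ may be given $s_t=0$.*

Proof For $(a,t)\in\Theta$, let $\sigma(a,t)$ be $t$ if $a\in R_t$, and otherwise the least $t'$ with $a\in R_{t'}$. The $j$th partition records $\sigma$, the state of automaton $\sigma$ before the $j$th answer, and that answer.

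Suppose $(a,t)$ and $(a',t')$ are in the same block of this partition. Let $a''$ agree with $a$ through position $j$ and with $a'$ afterward. Then $a''\in R_\sigma$. So $(a'',\sigma)$ is in the same block, agrees with $(a,t)$ on the earlier partitions, and agrees with $(a',t')$ on the later ones. ■

## FINDING A NARROW TREE

In this section we encode satisfiability in the choice of a tree. We use the following consequence of the PCP theorem (Feige [14]). Consider formulas with $m$ clauses in which each clause has three distinct variables and each variable occurs in five clauses. There is a constant $\gamma>0$ such that it is NP-hard to distinguish the satisfiable formulas from those in which every assignment falsifies at least $\gamma m$ clauses.

Here is the idea. There are $k$ bits, one for each of $k$ colors. Many questions *supply* one of these bits, and many others *demand* one. We declare an answer vector to be possible whenever two suppliers of the same bit disagree. This can be certified with $O(k)$ blocks by naming the color, much as a nondeterministic automaton accepts malformed inputs by guessing the fault (Meyer and Stockmeyer [15]). The tree therefore need not verify that the suppliers agree, and it can check each demand against any nearby supplier of the right color. Without nearby suppliers it must carry the bits themselves, at exponential cost. We arrange that the demands can be placed near suppliers only if the formula is nearly satisfiable.

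### The Construction

Fix an integer $D>2100/\gamma$. Given a positive integer $K$, set
$$b=18DK,\qquad k=2^{13D}b,\qquad M=b^2 .$$
Notice that $k$ is a constant multiple of $K$. Given a formula, let $L$ be the least positive integer with $15mM^2L\le2^L$, and set $B=ML$. For fixed $K$, the number $2^B$ is polynomial in $m$.

REQUESTS An *occurrence* is an appearance of a variable in a clause. Clauses and variables are called *owners*. Each clause owns one *request*, whose *options* are its three occurrences. Each variable owns one request for every pair consisting of a positive and a negative occurrence of it, and these two occurrences are the options. A variable owns at most six requests, and an occurrence is an option of at most five.

LETTERS The elements of the square array $\{1,\ldots,M\}^2$ are called *copies*. A *site* is a triple $(d,j,l)$, where $d$ is a request, $j$ is a copy, and $1\le l\le L$. Each site has one *demand letter* and, for each option of $d$, one *supply letter*. The letters will be our questions. Since there are $3m/5$ variables, the number $n$ of letters satisfies
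$$B\le n\le15mM^2L\le2^L. \tag{1}$$

PATHS We arrange the letters in disjoint paths.

- The demand letters of an owner form its *owner path*. They are ordered first by copy, then by $l$, and then by request. A variable runs through the copies row by row. A clause runs through them column by column.
- For each occurrence $o$ and copy $j$, the supply letters for option $o$ at sites in copy $j$ form the *supply path* $(o,j)$. They are ordered first by $l$ and then by request.

Two consecutive letters on a path form a *link*. A link *leaves* a set if exactly one of its ends is in the set. A supply path has at least $L$ letters, and a nonempty owner path has at least $M^2L$.

THE FRAME Each site will receive a color from $\{1,\ldots,k\}$, chosen in Lemma 6. A letter has the color of its site. An answer to a letter consists of three bits: a *value*, a *left bit*, and a *right bit*. A link *holds* if the right bit of its first letter equals the left bit of its second.

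An answer vector is *discordant* if two supply letters of the same color have different values. It is *concordant* if all links hold and any two letters of the same color have the same value. Let $R$ be the set of vectors that are discordant or concordant, and set
$$\Theta=R\times\{0,\ldots,k\}.$$

The set $R$ is accepted by an automaton of size $4\cdot16^k$, which reads the paths one after another. For each color, it remembers which values have appeared on supply letters and which on demand letters. It also remembers the last right bit and whether any link has failed. This automaton is our description of the frame. By Lemma 3, with $R_0=R$ and the other sets empty, it provides a chain of width at most $32\cdot16^k$.

### Satisfiable Formulas

LEMMA 4 *If the formula is satisfiable, then for any coloring there is a chain for the questions of width at most $8^{63}+32k$.*

Proof Fix a satisfying assignment. Give each true occurrence to its clause and each false occurrence to its variable. Then every request has an option that has been given to its owner.

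For each owner $h$, copy $j$, and index $l$, form a *batch*. It consists of the demand letters of $h$ with these $j$ and $l$, together with the letters of index $l$ on the supply paths $(o,j)$ for which $o$ was given to $h$. The batches are disjoint and contain all the letters, and each has at most $6+25=31$ letters. Every demand letter has a supply letter from its own site in its batch. Choose one and call it the *partner*.

Read the owners one at a time, the copies in the owner's order, and the batches of a copy by increasing $l$. Each link then lies in one batch or in two consecutive batches. Let $R_0$ be the set of vectors in which all links hold and every demand letter has the value of its partner. An automaton that remembers the last 62 answers accepts $R_0$. For $t\ge1$, let $R_t$ be the set of vectors in which both values appear on supply letters of color $t$. It is accepted with four states.

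Every concordant vector is in $R_0$, and a vector in $R_0$ that is not discordant is concordant. So $R=R_0\cup\cdots\cup R_k$, and Lemma 3 applies. ■

### Rectangles and Colors

Say that a color is *missing* in a set $X$ of letters if $X$ contains a demand letter of that color but no supply letter of that color.

LEMMA 5 *If $R$ is a union of at most $2^K$ $X$-rectangles, then at most $K$ links leave $X$, and at most $K$ colors are missing in $X$.*

Proof We use the standard fooling-set argument: two vectors cannot lie in the same rectangle if pasting them gives a vector outside $R$.

Suppose $p$ links leave $X$. For each of them, give the two bits that it compares an arbitrary common value, and set all other bits to zero. This gives $2^p$ concordant vectors. Pasting two of them breaks a link and creates no discord. Hence $p\le K$.

Suppose $p$ colors are missing. Choose a value for each of these colors, give it to all letters of that color, and set all other bits to zero. Again we have $2^p$ concordant vectors. Pasting two of them creates no discord, because all supply letters of the missing colors lie outside $X$. But it makes some demand letter in $X$ differ from the supply letters of its own site. Hence $p\le K$. ■

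Lemma 5 forces most demand letters to lie near supply letters of the same color. We want them to lie near supply letters of the same *site*. The number of colors is constant, so many sites share each color. Nevertheless, narrow trees allow so few arrangements that one coloring can keep coincidences rare in all of them.

A *pattern* consists of a nonempty set $U$ of letters, an ordered rooted binary tree $\tau$, and an assignment of the letters in $U$ to leaves of $\tau$, subject to the following conditions. The letters assigned to one leaf form a *group*.

1. $|U|\le B$, and at most $K$ links leave $U$.
2. $\tau$ has at most $9B/b$ leaves, and each group has at most $b$ letters.
3. For each edge of $\tau$, at most $K$ links within $U$ have their ends on opposite sides of the edge.

An *accident* in a pattern is a demand letter whose group contains a letter of the same color from a different site.

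LEMMA 6 *For fixed $K$, we can compute in time polynomial in $m$ a coloring under which every pattern has fewer than $2B/D$ accidents.*

Proof We first count the patterns. Divide $U$ into maximal intervals of paths. At most $B/L=M$ of these are whole paths. Each of the others has its own link leaving $U$, so there are at most $K\le M$ others. Using (1), we can describe a pattern by the following data.

- The ends of at most $2M$ intervals. There are at most $n^{4M}\le2^{4B}$ choices.
- The tree $\tau$. There are at most $4^{9B/b}\le2^B$ choices.
- The leaf of the first letter of each interval. There are at most $n^{2M}\le2^{2B}$ choices.
- For each link within $U$, in order, the walk in $\tau$ from the leaf of its first letter to the leaf of its second.

Write each walk with the symbols "up," "left," and "right," and end it with "stop." The tree has at most $18B/b$ edges, and each is used by at most $K$ walks. So the total number of symbols is at most $B+18KB/b\le2B$, and there are at most $2^{4B}$ choices for the walks. Altogether there are at most $2^{11B}$ patterns, and they can be listed in polynomial time.

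Set $q=B/D$. Given a pattern, choose $q$ demand letters in $U$, and for each choose a letter of its group from a different site. Draw an arc from the site of each demand letter to the site of the letter chosen for it. Call the choice a *witness* if the $q$ arcs form a forest. A pattern has at most $2^Bb^q$ witnesses. Call a witness *bad* if each of its arcs joins two sites of the same color.

A pattern with $2q$ accidents has a bad witness. Indeed, distinct demand letters have distinct sites, so the accidents give $2q$ arcs between sites of equal color, with at most one arc leaving any site. The cycles of such a graph are disjoint and have at least two arcs each. Removing one arc from each cycle leaves a forest with at least $q$ arcs.

If the sites are colored independently and uniformly, a given witness is bad with probability $k^{-q}$. The expected number of bad witnesses, over all patterns, is therefore at most
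$$2^{12B}(b/k)^q=2^{12B}2^{-13B}<1.$$

We finish by the method of conditional expectations (Alon and Spencer [16]). There are polynomially many witnesses. Given a partial coloring, the probability that a witness is bad is zero or a power of $1/k$, and it can be read from the components of its forest. So we can color the sites one at a time without increasing the expectation. At the end there is no bad witness. ■

### From a Narrow Tree to an Assignment

From now on we use the coloring of Lemma 6.

LEMMA 7 *From the shape of any tree for the questions of width at most $2^{K/4}$, we can compute in polynomial time an assignment that falsifies fewer than $\gamma m$ clauses.*

Proof Take the hierarchy of Lemma 1. Lemma 5 applies to every Boolean combination of at most four of its clusters.

Use Lemma 2 to divide the letters into parts of size at most $B$, and call the nonempty parts *regions*. The number of regions is at most
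$$3\lceil 2n/B\rceil\le 9n/B\le135mM. \tag{2}$$
Restrict the hierarchy to a region $U$ by intersecting its clusters with $U$. Use Lemma 2 again to divide $U$ into at most $9B/b$ groups of size at most $b$, with a tree $\tau$. The region is a Boolean combination of two of the original clusters, and the set of letters below any node of $\tau$ is a combination of at most four. So each region is a pattern, and at most $K$ colors are missing in each group.

**Step 1.** Call a demand letter *served* if its group contains a supply letter from its own site. An unserved demand letter that is not an accident is the only letter of its color in its group, and that color is missing there. There are at most $K$ such letters in a group. So the number of unserved demand letters in a region is at most
$$2B/D+9KB/b\le3B/D.$$
By (1) and (2), the total number is at most $27n/D\le405mM^2L/D$.

Call a request $d$ *unmet in copy $j$* if the demand letters at all $L$ sites $(d,j,l)$ are unserved. There are at most
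$$405mM^2/D \tag{3}$$
such pairs $(d,j)$.

Say that an owner *uses* the supply path $(o,j)$ if one of its demand letters in copy $j$ shares a region with a letter of that path. If $d$ is not unmet in copy $j$, then its owner uses $(o,j)$ for some option $o$ of $d$.

**Step 2.** Call $(o,j)$ *contested* if it is used by both the clause and the variable of $o$. We bound the number of contested paths.

A supply path that meets more than one region contains a link leaving a region. This accounts for at most $K$ paths per region.

Now suppose a contested path $(o,j)$ lies within a region $U$. Then $U$ contains a letter in copy $j$ from the clause's path and another from the variable's path. A nonempty owner path has more than $B$ letters, so $U$ contains at most $K$ maximal intervals of owner paths. These form at most $K^2/4$ pairs consisting of a variable's interval and a clause's interval.

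Each row of copies occupies at least $ML=B$ consecutive letters of a variable's path, so a variable's interval meets at most two rows. Likewise a clause's interval meets at most two columns. The two intervals therefore have at most four copies in common. Since a clause and a variable determine at most one occurrence, $U$ contains at most $K^2$ contested paths.

By (2) and the choice of $M$, the total number of contested paths is at most
$$(K+K^2)\,135mM\le mM^2/D. \tag{4}$$

**Step 3.** We define an assignment for each copy $j$. Suppose a variable has no request unmet in copy $j$. Then it uses $(o,j)$ for all its positive occurrences or for all its negative occurrences, since an unused occurrence of each sign would give an unmet request. Set the variable so that it uses $(o,j)$ for every false occurrence $o$. Set the remaining variables arbitrarily.

Consider a clause falsified by this assignment. If neither the clause nor any of its variables has a request unmet in copy $j$, then the clause uses $(o,j)$ for one of its occurrences $o$. This occurrence is false, so $(o,j)$ is contested. An unmet request affects at most five clauses, and a contested path belongs to one clause. By (3) and (4), the number of falsified clauses, summed over all copies, is at most
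$$(5\cdot405+1)\,mM^2/D<\gamma mM^2 .$$
So one of the $M^2$ assignments falsifies fewer than $\gamma m$ clauses. All these assignments were computed from the hierarchy alone. ■

THEOREM 1 *There are constants $\alpha>0$ and $w_0$ such that, for every fixed integer $w\ge w_0$, it is NP-hard to distinguish the following two cases.*

1. *There is a chain for the questions, made of partitions of $\Theta$, of width at most $w$.*
2. *Every tree for the questions, on $\Theta$ or on any refinement of $\Theta$, has width greater than $2^{\alpha w}$.*

*This holds for frames $\Theta=R\times\{0,\ldots,k\}$ with $k\le w$, where the questions ask for the coordinates of $R$ and have at most eight answers, and $R$ is given by an automaton that provides a chain of width at most $2^w$.*

*Moreover, unless P = NP, no polynomial-time algorithm finds even the shape of a tree of width at most $2^{\alpha w}$ for all such inputs in case 1.*

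Proof Take the largest $K$ for which $8^{63}+32k\le w$. Since $k$ is a constant multiple of $K$, we have $K/4\ge\alpha w$ for a suitable constant $\alpha$ and all large $w$. Also $32\cdot16^k\le2^w$. The construction takes polynomial time by Lemma 6. A satisfiable formula gives case 1 by Lemma 4. A formula in which every assignment falsifies at least $\gamma m$ clauses gives case 2 by Lemma 7.

Given an algorithm as in the last statement, run it within its time bound, apply the procedure of Lemma 7 to its output, and count the clauses falsified. This distinguishes the two kinds of formula. ■

## PROPAGATION WITHOUT THE TREE

We now show how to profit from a narrow tree that we cannot find. We express Dempster's rule by an array of zeros and ones, show that a hierarchy on which this array has small ranks can be built greedily, and then explain how to carry out the greedy steps.

### Ranks

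Let $F$ be a real function on a product $\prod_{i\in V}E_i$ of finite sets. For $X\subseteq V$, arrange its values in a matrix $F_X$, with a row for each assignment on $X$ and a column for each assignment on $V-X$. Let $C_X$ be the column space of this matrix and $r_F(X)$ its rank. Then $r_F(X)=r_F(V-X)$. If $X'\subseteq X$, then $C_{X'}$ is spanned by the functions obtained from members of $C_X$ by fixing the coordinates in $X-X'$. In particular, $C_X$ determines $r_F(X')$.

We use two such functions. One is the indicator of $R$, whose ranks we denote by $r_R$. The other is defined on vectors $S=(S_1,\ldots,S_n)$, where $S_i$ is any set of answers to question $i$:
$$\Psi(S)=\begin{cases}1&\text{if }R\cap(S_1\times\cdots\times S_n)\neq\varnothing,\\0&\text{otherwise.}\end{cases}$$
Taking singletons shows that $r_R\le r_\Psi$.

Suppose $\mathrm{Bel}_i$ is carried by $\mathfrak P_i$ and has basic probability assignment $m_i$. The probability that the independent random subsets have a nonempty intersection is
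$$Z=\sum_S\Psi(S)\prod_i m_i(S_i). \tag{5}$$
The orthogonal sum exists when $Z>0$. Let $Z_i(T)$ be the value of (5) when $m_i$ is replaced by unit mass on $T$. Then the orthogonal sum gives a set $A$ of answers to question $i$ the plausibility
$$\mathrm{Pl}(A)=Z^{-1}\sum_T m_i(T)\,Z_i(T\cap A). \tag{6}$$
These numbers determine its coarsening to $\mathfrak P_i$.

LEMMA 8 *If there is a tree for the questions of width at most $w$, then there is a hierarchy whose clusters all satisfy $r_\Psi(X)\le2^w$.*

Proof Take the hierarchy of Lemma 1. For a cluster $X$, write $R$ as a union of at most $w$ products $A_t\times A'_t$, where $A_t$ is a set of assignments on $X$. A row of $\Psi_X$ is determined by the set of $t$ for which $\prod_{i\in X}S_i$ meets $A_t$. So there are at most $2^w$ distinct rows. ■

The first statement of the next lemma is a rank inequality of Cadney et al. [17]. Used repeatedly, it would let the ranks grow without bound. The second statement prevents this, because its bound does not involve the rank of $X$.

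LEMMA 9 *For any $F$ and any $X\subseteq V$, the following statements hold.*

1. *$r_F(X\cap Y)\le r_F(X)\,r_F(Y)$ for every $Y$.*
2. *There is a set $J\subseteq V-X$ with $|J|\le r_F(X)$ such that $r_F(X\cap Y)\le r_F(Y)$ for every $Y$ disjoint from $J$.*

Proof Choose $r_F(X)$ columns spanning $C_X$. Each of them, arranged as a matrix between $X\cap Y$ and $X-Y$, is a submatrix of $F_Y$. The column spaces of these matrices together span $C_{X\cap Y}$. This proves statement 1.

For statement 2, let $z=(z_i)_{i\notin X}$, where $z_i$ is a real function on $E_i$. Let $g(z)$ be the sum of the columns of $F_X$, with column $e$ given weight $\prod_{i\notin X}z_i(e_i)$. The map $g$ is multilinear, and its values span $C_X$. For $J\subseteq V-X$, set
$$C(J,z)=\operatorname{span}\{g(z')\mid z'_i=z_i\text{ for all }i\notin J\},\qquad d(J)=\max_z\dim C(J,z).$$
The function $d$ is nondecreasing and at most $r_F(X)$. Start with $J$ empty, and add single elements as long as this increases $d$. We end with $|J|\le r_F(X)$ and $d(J\cup\{i\})=d(J)$ for every $i\notin X$.

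Fix $z$ with $\dim C(J,z)=d(J)$. The space $C(J,z)$ is spanned by finitely many vectors depending continuously on $z$, so it has this same dimension throughout a product neighborhood of $z$. Suppose two points of the neighborhood differ only in coordinate $i$. Their spaces $C(J,\cdot)$ lie in a common space $C(J\cup\{i\},\cdot)$ of dimension at most $d(J)$, and so they are equal. It follows that $C(J,\cdot)$ is constant on the neighborhood. Thus $g(z')\in C(J,z)$ for all $z'$ near $z$, and hence for all $z'$, since $g$ is polynomial. We conclude that $C(J,z)=C_X$.

Now form a function $F'$ of the coordinates in $X\cup J$ by summing out all other coordinates with the weights $z_i$. The column space of $F'_X$ is $C(J,z)=C_X$. So $F$ and $F'$ have the same rank on every subset of $X$. If $Y$ is disjoint from $J$, then $F'_{X\cap Y}$ is obtained from $F_Y$ by taking linear combinations of rows and of columns. Hence $r_F(X\cap Y)=r_{F'}(X\cap Y)\le r_F(Y)$. ■

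### Splitting

Given $F$ and a positive integer $\rho$, a *split* of a set $X$ consists of a partition of $X$ and a hierarchy on its parts, subject to three conditions. The number of parts is between $2$ and $3\rho^2+5$. Each part has rank at most $\rho^2$. The union of the parts below any node has rank at most $\rho^3$.

LEMMA 10 *Suppose some hierarchy on $V$ has $r_F\le\rho$ on all its clusters. Then every set $X$ with $|X|\ge2$ and $r_F(X)\le\rho^2$ has a split.*

Proof Mark two elements of $X$ and all elements of the set $J$ in Lemma 9. Lemma 2 divides $V$ into at most $3(\rho^2+2)-1$ parts, with a tree $\tau$. Intersect the parts with $X$.

A singleton is a cluster and has rank at most $\rho$. Every other part has the form $Y-Y'$ and is disjoint from $J$, so the two statements of Lemma 9 give
$$r_F(X\cap(Y-Y'))\le r_F(Y-Y')\le r_F(Y)\,r_F(V-Y')\le\rho^2 .$$
At an internal node of $\tau$ we obtain a set $X\cap Y$ with $Y$ a cluster, and its rank is at most $\rho^3$. Discard the empty parts and suppress nodes with one child. At least two parts remain, namely the two marked singletons in $X$. ■

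The set $X$ in this lemma need bear no relation to the hierarchy in the hypothesis. So we may take any split of $V$, then any split of each part, and so on, and we will never need to undo a choice. After at most $n-1$ splits we have a hierarchy with all ranks at most $\rho^3$.

### A First Hierarchy

To search for splits efficiently, we need a hierarchy whose ranks are bounded by some function of $w$, however large. This is where we use access to the frame. Introduce a variable $z_{i,a}$ for each question $i$ and each of its answers $a$, and set
$$P(z)=\sum_{a\in R}\ \prod_i z_{i,a_i}. \tag{7}$$
We can evaluate $P$ in polynomial time if the frame is listed. We can also do so if $R$ is given by an automaton, by summing over its states one position at a time. Since $P$ is affine in each variable, its derivatives can be found from its values.

Let $\kappa_z(X)$ be the rank of the block of the Hessian of $P$ at $z$ whose rows belong to questions in $X$ and whose columns belong to the other questions. Let $\kappa(X)=\max_z\kappa_z(X)$. Ranks of mixed second derivatives were used to bound communication by Abelson [18], and they have been used to study latent variables by Li et al. [19].

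LEMMA 11 $\kappa(X)\le r_R(X)\le2^{2^{\kappa(X)}}$.

Proof Write $z=(x,y)$, where $x$ belongs to $X$. Then $P$ is a sum of $r_R(X)$ products of a function of $x$ and a function of $y$. Each contributes rank at most one to the block. This gives the first inequality.

For the second we use the following fact. *If a map $G$ between Euclidean spaces is affine in each variable and its Jacobian has maximum rank $s$, then its values span a space of dimension at most $2^s$.* To see this, choose a point and $s$ variables whose columns in the Jacobian are independent there. By the constant rank theorem, every value of $G$ near the point is attained by changing only these $s$ variables. Such values lie in the span of $2^s$ coefficient vectors. Since $G$ is polynomial, all its values lie in that span.

For fixed $x$, apply this fact to $y\mapsto\nabla_xP(x,y)$. It shows that the partial derivatives of $P$ in the $x$ variables, regarded as polynomials in $y$, span a space of dimension at most $2^{\kappa(X)}$. This bounds the rank of the Jacobian of $x\mapsto P(x,\cdot)$ at every point. Now apply the fact to this second map, whose values span the row space of the matrix of $R$ at $X$. ■

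The function $\kappa_z$ is the cut-rank function of a symmetric matrix, with the indices grouped by question. It is therefore symmetric and submodular [13], and it vanishes on the empty set. We will use two published algorithms.

**(A)** Given an integer $s$ and an oracle for an integer-valued symmetric submodular function on subsets of $V$ that vanishes on the empty set, we can find a hierarchy on whose clusters the function is at most $s$, if one exists, in time $2^{O(s^2)}n^{O(1)}$. This is Theorem 1.1 of Korhonen and Oum [20], with the branch-decomposition rooted at an edge.

**(B)** Given a binary tree labeled from a finite alphabet and a formula of monadic second-order logic with free set variables, we can find sets that satisfy the formula, if any exist. The time is linear in the size of the tree, with a factor computable from the formula and the alphabet (Thatcher and Wright [21]; Flum et al. [22]).

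### The Scheme

THEOREM 2 *There are a computable function $f$ and a randomized algorithm with the following property. Suppose the algorithm is given $w$ and can evaluate (7) at integer points. Suppose there is a tree for the questions of width at most $w$, on $\Theta$ or on a refinement of $\Theta$. Then, using $f(w)n^{O(1)}$ steps and evaluations, the algorithm produces with probability at least $2/3$ a propagation scheme on a binary tree such that:*

1. *Every message is a vector of length at most $8^w$.*
2. *For every choice of belief functions $\mathrm{Bel}_i$ carried by the $\mathfrak P_i$, the scheme decides whether their orthogonal sum exists and, if it does, computes its coarsenings to all the $\mathfrak P_i$ exactly, in $O(2^{9w}n)$ arithmetic operations.*

Proof Call a quantity *bounded* if it is at most a computable function of $w$. Each question has at most $w$ answers.

**Step 1.** Choose a random integer point $z$. For each of the $2^n$ sets $X$, the equality $\kappa_z(X)=\kappa(X)$ holds unless a certain nonzero minor, of degree at most $n^2w$, vanishes at $z$. By the Schwartz–Zippel lemma [23], coordinates with $O(n+w)$ bits make all these equalities hold with probability at least $5/6$. By Lemmas 8 and 11, some hierarchy has $\kappa_z\le2^w$ on its clusters. Find one by (A), and call it $H_0$. By Lemma 11, $r_R$ is bounded on the clusters of $H_0$.

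**Step 2.** Put two assignments of answers on a cluster $X$ in the same *class* if they have the same row in the matrix of $R$. A matrix of zeros and ones of rank $s$ has at most $2^s$ distinct rows, so the number of classes is bounded. The class of an assignment is determined by the classes of its restrictions to the two halves of $X$.

Working upward, we find a representative of each class and a table giving the class of each pair of representatives from the halves. To compare two rows, we substitute the indicators of the two assignments for the variables of $X$ in (7), and we evaluate the resulting polynomials at a random point. With enough random bits, the probability of any error here, or in the repetition of this step below, is at most $1/6$. The class at the root tells us whether a complete answer vector is in $R$.

**Step 3.** Label the nodes of $H_0$ with these tables. The alphabet of labels is bounded. A vector $S$ can be represented by $w$ sets of leaves. The statement $\Psi(S)=1$ says that there is a choice of answers from the $S_i$, and a labeling of the nodes by classes, that obeys the tables and is accepted at the root. This is a monadic second-order statement of bounded length.

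For bounded $s$, so is the statement $r_\Psi(X)\le s$. It says that for all $S^0,\ldots,S^s$ and $T^0,\ldots,T^s$, the matrix with entries
$$\Psi(S^p\text{ on }X,\ T^q\text{ on }V-X)$$
is singular, and there are only boundedly many matrices of zeros and ones of this size.

Take $F=\Psi$ and $\rho=2^w$. There are boundedly many possibilities for the number of parts in a split and the hierarchy on them. For each possibility, the statement that given sets form a split of $X$ is a formula of bounded length, once we record $X$ in the labels of the leaves. So (B) finds a split whenever one exists. Since $r_\Psi(V)=1$, Lemmas 8 and 10 allow us to split repeatedly until only singletons remain. We obtain a hierarchy $H$ with $r_\Psi\le8^w$ on every cluster.

**Step 4.** Since $r_R\le r_\Psi$, we can repeat Step 2 on $H$. For a cluster $X$, define the *state* of $(S_i)_{i\in X}$ to be the set of classes that meet $\prod_{i\in X}S_i$. There are boundedly many states. The state determines the row of $\Psi_X$, and it is obtained from the states of the two halves by the tables.

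An upward pass finds the states that occur. A downward pass then finds the distinct columns of $\Psi_X$, regarded as functions of the state: a column for one half is obtained from a column for $X$ by fixing a state of the other half. We now know each $\Psi_X$ up to repetition of rows and columns, and we choose a basis among its rows. At the root we choose the row $(1)$.

Let $X_1$ and $X_2$ be the halves of $X$, with basis rows coming from assignments $\beta_p$ and $\beta'_q$. If assignments $S'$ on $X_1$ and $S''$ on $X_2$ have rows with coordinates $(u_p)$ and $(v_q)$, then expanding one half at a time gives
$$\operatorname{row}(S',S'')=\sum_{p,q}u_pv_q\operatorname{row}(\beta_p,\beta'_q). \tag{8}$$
Expressing the rows on the right in the basis for $X$, we obtain a bilinear map $\Gamma_X$ with at most $(8^w)^3=2^{9w}$ rational coefficients. The scheme consists of $H$, the maps $\Gamma_X$, and the coordinates of all rows at the leaves. None of this depends on the evidence.

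**Step 5.** Given the evidence, let $\mu_X$ be the coordinate vector of
$$\sum_{(S_i)_{i\in X}}\ \Big(\prod_{i\in X}m_i(S_i)\Big)\operatorname{row}\big((S_i)_{i\in X}\big).$$
We compute it directly at the leaves. By (8),
$$\mu_X=\Gamma_X(\mu_{X_1},\mu_{X_2}),$$
and at the root $\mu_V=Z$.

Now pass linear functionals downward. Let $\lambda_V$ be the identity, and set
$$\lambda_{X_1}(u)=\lambda_X(\Gamma_X(u,\mu_{X_2})),\qquad \lambda_{X_2}(v)=\lambda_X(\Gamma_X(\mu_{X_1},v)).$$
By induction, $\lambda_X(u)$ is the number that reaches the root when $\mu_X$ is replaced by $u$. So $Z_i(T)$ is the value of $\lambda_{\{i\}}$ on the coordinates of the row of $T$, and (6) gives the coarsenings. The work at each node is $O(2^{9w})$. ■

In particular, Dempster's rule on a listed frame is randomized fixed-parameter tractable in the least width of a tree for the questions, with no tree supplied. The same construction also gives a qualitative Markov tree, though a much wider one.

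COROLLARY *Under the hypotheses of Theorem 2, and with the same time bound and probability, we can find a tree for the questions of width at most $4^{8^w}$.*

Proof Use $H$ as the tree. Put $\mathfrak P_i$ at leaf $i$. At a cluster $X$ with halves $X_1$ and $X_2$, put the partition that records the classes of the answers on $X_1$ and on $X_2$. Each half has at most $2^{8^w}$ classes.

The answer vectors of a block of this partition form a product of three sets: the class on $X_1$, the class on $X_2$, and their common set of completions on $V-X$. Within the block, the partitions in each of the three branches depend only on the corresponding factor. Hence they are qualitatively independent given the block. ■

### The Scope of the Results

Both theorems concern what is possible in principle. The constant $w_0$ is enormous, and the function $f$ supplied by our proof is a tower of exponentials.

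Two questions remain open. First, for fixed $w$, Theorem 1 and the corollary place the width that can be guaranteed in polynomial time between exponential and doubly exponential in $w$, provided NP has no randomized polynomial-time algorithms. We have not closed this gap. Second, the narrow chain of Lemma 4 uses the coordinate $\{0,\ldots,k\}$, on which no question bears. We do not know whether Theorem 1 remains true when the questions distinguish all elements of the frame and refinement of the frame is forbidden.
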